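# Dimension-Free Aggregation of Lipschitz Denoisers in Gaussian Noise, with Application to Thresholding in Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method is presented for estimating a signal of $\mathbb R^N$, observed in white Gaussian noise of known variance $\sigma^2$, almost as well as the best of $M$ given denoisers. If the denoisers are $L$-Lipschitz with $L\ge1$, its total mean square error is at most $1+\varepsilon$ times the smallest of theirs, plus $4(1+1/\varepsilon)L\sigma^2\ln M$. Nothing is assumed about the signal. The remainder does not depend on $N$, whereas that of selection by Stein's unbiased risk estimate can grow like $\sqrt N$. The order $L\ln M$ is optimal for every fixed leading constant, provided that $N\ge e^L\log_2M$. With $\varepsilon=0$, a remainder of the order of a power of $N$ is unavoidable, even for two 1-Lipschitz denoisers.

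The method applies to any tight frame with $J$ subbands, such as the stationary wavelet transform. The root mean square error of the best subband-dependent soft thresholds in $[0,N\sigma]$ is attained up to an additive term $29\sigma\sqrt{J\ln N}$. Hard thresholds not exceeding the universal threshold are covered too, with a factor $1+\varepsilon$ and a remainder equal to $J\sigma^2$ times a polynomial in $\ln N$ and $1/\varepsilon$.

**Keywords:** Non-parametric estimation, oracle inequality, aggregation, soft thresholding, hard thresholding, stationary wavelet transform.

## 1 Introduction

This work deals with the recovery of a signal from one observation corrupted by additive white Gaussian noise. In the method of Donoho and Johnstone [11], the observation is transformed, the coefficients are passed through a thresholding function, and the transform is inverted. The user must choose the transform, the function and the threshold. The best choice depends on the unknown signal.

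Atto, Pastor and Mercier [1] derive from a detection problem a threshold close to half the universal threshold of [11]. It yields a smaller risk bound for signals that are not very sparse, but a larger risk for some others. They ask for a better description of the signals for which it is preferable, and they suggest adapting it to each decomposition level. Their theory concerns orthonormal transforms, while their best image denoising results use the Stationary Wavelet Transform (SWT) [8]. For such a redundant transform, the risk is no longer the sum of the risks of the coefficients.

We ask whether the user needs to know which denoiser is preferable. Can one estimator have nearly the risk of the best of several denoisers, for every signal?

For projections and affine denoisers with bounded operator norm, the answer is positive, and the price of $M$ denoisers is of order $\sigma^2\ln M$ [15, 9, 3]. For soft thresholding in an orthonormal basis, precise results rest on the independence of the coefficients [12, 13]. Other non-linear rules are usually tuned by minimizing Stein's Unbiased Risk Estimate (SURE) [5, 14]. Bellec and Zhang [4] analyse this selector for general Lipschitz denoisers. Their remainder, expressed in total squared error, is of order $\sigma^2\sqrt N$ in the worst case, and they show that this order cannot be improved for that selector. The procedure of [2] accepts arbitrary estimators, but its bound involves their distances to a collection of subspaces and the dimensions of these subspaces. Finally, the observation can be split in two by adding artificial noise [16, 17]. The resulting guarantee refers to the risks at a higher noise level, which can exceed the actual risks by a quantity of order $N\sigma^2$.

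This paper removes the dependence on $N$ for all Lipschitz denoisers. After splitting, one part of the data can be normalized so that its noise has the original level and its signal is slightly attenuated. We let each denoiser restore the missing fraction of the signal from its own output. The resulting equation is a contraction, and its solution is almost as accurate as the original denoiser. The other part of the data is then used to combine these solutions.

Section 2 fixes the notation and recalls the known tools. Section 3 establishes the oracle inequalities and applies them to thresholding. Section 4 gives the lower bounds, and section 5 concludes. The longer proofs are in the appendix.

## 2 Non-parametric estimation by thresholding and aggregation

We observe
$$y=f+\sigma z,\qquad z\sim\mathcal N(0,I_N),$$
where $f\in\mathbb R^N$ is unknown and $\sigma>0$ is known. The risk of an estimator $\widehat f$ is
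$$R(\widehat f,f)=\mathbb E\|\widehat f-f\|^2,$$
which is $N$ times the risk used in [1]. Estimators may be randomized. By Jensen's inequality, averaging over the randomization can only reduce the risk.

A *denoiser* is a measurable map $F:\mathbb R^N\to\mathbb R^N$, and $R(F,f)$ is the risk of $F(y)$. It is *$L$-Lipschitz* if $\|F(y)-F(y')\|\le L\|y-y'\|$ for all $y,y'$. We write $\phi$ for the standard normal density, and $c,C$ for positive absolute constants whose values may change.

A *tight frame* is a finite family of unit vectors $e_i$ and weights $\mu_i>0$ such that $\sum_i\mu_ie_ie_i^{\mathsf T}=I_N$. It satisfies
$$\sum_i\mu_i=N,\qquad \sum_i\mu_i\langle y,e_i\rangle^2=\|y\|^2,\qquad \Big\|\sum_i\mu_ic_ie_i\Big\|^2\le\sum_i\mu_ic_i^2. \tag{1}$$
An orthonormal basis is a tight frame with $\mu_i=1$. The periodic SWT is a tight frame with weights $2^{-j}$ at level $j$ for signals and $4^{-j}$ for images. A *thresholding denoiser* has the form
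$$F(y)=\sum_i\mu_i\,\eta_i(\langle y,e_i\rangle)\,e_i. \tag{2}$$
Soft thresholding corresponds to $\eta_i(x)=\operatorname{sgn}(x)(|x|-\lambda_i)_+$, and hard thresholding to $\eta_i(x)=x\mathbf 1\{|x|>\lambda_i\}$.

By Eq. (1), $F$ is $L$-Lipschitz whenever every $\eta_i$ is. Soft thresholding is therefore 1-Lipschitz in every tight frame. So is every least squares estimator with a closed convex penalty or constraint, such as total variation denoising.

The first tool is exponential weighting [15, 10].

**Lemma 1** *Let $(x_k)$ be a finite or countable family of fixed vectors, with positive weights $\pi_k$ of sum one. Given $v\sim\mathcal N(f,s^2I_N)$, set*
$$\bar x=\sum_kw_kx_k,\qquad w_k=\frac{\pi_ke^{-\|v-x_k\|^2/4s^2}}{\sum_l\pi_le^{-\|v-x_l\|^2/4s^2}}.$$
*Then, for every $k$,*
$$\mathbb E\|\bar x-f\|^2\le\|x_k-f\|^2+4s^2\ln(1/\pi_k).$$

Proof: The standard argument is recalled in the appendix. ∎

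The second tool is Gaussian splitting [16]. Draw $\xi\sim\mathcal N(0,I_N)$ independently of $y$. For $0<\alpha<1$, set
$$u=\alpha y+\sigma\sqrt{1-\alpha^2}\,\xi,\qquad v=y-\frac{\sigma\alpha}{\sqrt{1-\alpha^2}}\,\xi. \tag{3}$$
These jointly Gaussian vectors are uncorrelated, hence independent, and
$$u\sim\mathcal N(\alpha f,\sigma^2I_N),\qquad v\sim\mathcal N\Big(f,\frac{\sigma^2}{1-\alpha^2}I_N\Big). \tag{4}$$

**Remark 1** *The usual procedure applies the denoisers to $u/\alpha$, whose noise level is $\sigma/\alpha$. This can destroy their performance. The 1-Lipschitz denoiser $F(y)=(1-\sigma\sqrt N/\|y\|)_+\,y$ has risk at most $2\sigma^2$ at $f=0$. For fixed $\alpha$, the risk of $F(u/\alpha)$ at $f=0$ is asymptotic to $(1/\alpha-1)^2N\sigma^2$.*

## 3 The fixed-point correction and its application to thresholding

### 3.1 Oracle inequalities for Lipschitz denoisers

By Eq. (4), the vector $u+(1-\alpha)f$ has exactly the distribution of $y$. We replace the unknown $f$ in this vector by the output of the denoiser.

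**Lemma 2** *Let $F$ be $L$-Lipschitz and let $0<\alpha<1$ satisfy $q=L(1-\alpha)<1$. For every $u\in\mathbb R^N$, the equation*
$$x=F\big(u+(1-\alpha)x\big) \tag{5}$$
*has a unique solution $x(u)$, which is continuous in $u$. If $u\sim\mathcal N(\alpha f,\sigma^2I_N)$, then*
$$\mathbb E\|x(u)-f\|^2\le(1-q)^{-2}R(F,f).$$

Proof: The right-hand side of Eq. (5) is a contraction in $x$ with ratio $q$. This gives existence and uniqueness, and shows that $x(\cdot)$ is $L/(1-q)$-Lipschitz. Put $y'=u+(1-\alpha)f$. Then
$$\|x-f\|\le\|F(u+(1-\alpha)x)-F(y')\|+\|F(y')-f\|\le q\|x-f\|+\|F(y')-f\|.$$
Thus $\|x-f\|\le\|F(y')-f\|/(1-q)$, and $y'$ is distributed as $y$. ∎

When $F$ is a proximal map, Eq. (5) is the classical resolvent identity [6], and $x(u)$ is obtained by applying to $u/\alpha$ the proximal map of the penalty divided by $\alpha$. Related comparisons between noise levels for proximal maps appear in [18]. Lemma 2 requires no penalty and no monotonicity.

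**Theorem 1** *Let $(F_k)$ be a finite or countable family of $L$-Lipschitz denoisers, $L\ge1$, with positive weights $\pi_k$ of sum one. Given $\varepsilon>0$, put*
$$q=1-(1+\varepsilon)^{-1/2},\qquad \alpha=1-q/L.$$
*Define $\widehat f$ as follows.*

1. *Form $u$ and $v$ by Eq. (3).*
2. *For each $k$, solve $x_k=F_k(u+(1-\alpha)x_k)$.*
3. *Combine the $x_k$ as in lemma 1, with $s^2=\sigma^2/(1-\alpha^2)$.*

*Then, for every $N$ and every $f\in\mathbb R^N$,*
$$R(\widehat f,f)\le\inf_k\Big\{(1+\varepsilon)R(F_k,f)+4\Big(1+\frac1\varepsilon\Big)L\sigma^2\ln\frac1{\pi_k}\Big\}. \tag{6}$$

Proof: The $x_k$ depend on $u$ only. Lemma 1, applied conditionally on $u$, and lemma 2 give
$$R(\widehat f,f)\le(1-q)^{-2}R(F_k,f)+\frac{4\sigma^2}{1-\alpha^2}\ln\frac1{\pi_k}.$$
We have $(1-q)^{-2}=1+\varepsilon$ and
$$1-\alpha^2=\frac qL\Big(2-\frac qL\Big)\ge\frac{q(2-q)}L=\frac{\varepsilon}{L(1+\varepsilon)}.\qquad ∎$$

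For example, consider the six denoisers compared in [1], namely the detection, minimax and universal thresholds in the orthonormal and stationary wavelet transforms. The risk of $\widehat f$ is at most $1+\varepsilon$ times the smallest of their risks, plus $7.2(1+1/\varepsilon)\sigma^2$, whatever the size and content of the image.

**Remark 2** *Only evaluations of the denoisers are needed. Start from $x^{(0)}=u/\alpha$ and iterate Eq. (5). The proof of lemma 2 gives*
$$\|x^{(n)}-f\|\le q^n\|u/\alpha-f\|+\|F(y')-f\|/(1-q).$$
*The first term has root mean square $q^n\sigma\sqrt N/\alpha$. For $\varepsilon\le1$, it falls below $\sigma$ after $O(1+\ln N)$ iterations.*

The best $\varepsilon$ in Eq. (6) depends on the unknown risks. The next result removes this parameter at the price of a logarithm of the risk.

**Theorem 2** *For the same family $(F_k,\pi_k)$, there is an estimator $\widehat f$ such that, for every $f$ and every $k$,*
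$$\sqrt{R(\widehat f,f)}\le\sqrt{R(F_k,f)}+11\,\sigma\sqrt{L\ln\frac{4(1+r_k)}{\pi_k}}, \tag{7}$$
*where $r_k=\min\{R(F_k,f)/\sigma^2,N\}$.*

Proof: [See appendix]. ∎

### 3.2 Thresholding in tight frames

Let $N\ge2$. Consider $Q\ge1$ tight frames, each divided into at most $J$ subbands, with one threshold per subband. The level-dependent detection thresholds suggested in [1] are of this form. The benchmark below is the actual risk after reconstruction, so it includes any gain due to redundancy.

**Corollary 1** *Let $R_{\rm soft}(f)$ be the infimum of the risk of soft thresholding over the $Q$ frames and all subband thresholds in $[0,N\sigma]$. There is an estimator such that, for every $f$,*
$$\sqrt{R(\widehat f,f)}\le\sqrt{R_{\rm soft}(f)}+29\,\sigma\sqrt{J\ln N+\ln Q}.$$

Proof: Round each threshold down to a multiple of $\sigma/\sqrt N$. By Eq. (1), the output moves by at most $\sigma$. The rounded denoisers are 1-Lipschitz, and their number $M$ is at most $QN^{2J}$. Apply theorem 2 with uniform weights. With $X=J\ln N+\ln Q\ge\ln2$, we have $\ln(4(1+N)M)\le6X$ and $1+11\sqrt{6X}\le29\sqrt X$. ∎

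The risk is thus at most $(1+o(1))R_{\rm soft}(f)$ whenever $R_{\rm soft}(f)$ is large compared with $\sigma^2(J\ln N+\ln Q)$. The number of vectors in the frames plays no role.

Hard thresholding is discontinuous. It can nevertheless be replaced by a Lipschitz denoiser with nearly the same risk at every signal.

**Proposition 1** *Let $N\ge2$, $1\le\Lambda\le N$ and $0<\varepsilon\le1$. Let $F$ have the form (2), where each $\eta_i$ is non-decreasing and satisfies $|\eta_i(x)-x|\le\Lambda\sigma$. There is a denoiser $\widetilde F$ with Lipschitz constant at most $C\varepsilon^{-2}\Lambda\ln^3N$ such that, for every $f$,*
$$\mathbb E\|\widetilde F(y)-F(y)\|^2\le\varepsilon^2R(F,f)+\sigma^2.$$

Proof: [See appendix]. ∎

**Corollary 2** *Let $1\le\Lambda\le N$ and $0<\varepsilon\le1$. Let $R_{\rm hard}(f)$ be the infimum of the risk of hard thresholding over the $Q$ frames and all subband thresholds in $[0,\Lambda\sigma]$. There is an estimator such that, for every $f$,*
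$$R(\widehat f,f)\le(1+\varepsilon)R_{\rm hard}(f)+C\varepsilon^{-3}\sigma^2\Lambda\,(J\ln N+\ln Q)\ln^3N.$$

Proof: Round the thresholds down to multiples of $\sigma N^{-3}$. Each thresholded coefficient changes with probability at most $N^{-3}$, and by at most $\Lambda\sigma$. By Eq. (1), the output changes by at most $\sigma$ in root mean square. There are at most $QN^{5J}$ rounded denoisers.

Apply proposition 1 to each of them with $\varepsilon'=\varepsilon/8$. A hard thresholding denoiser of risk $R$ is thereby replaced by a Lipschitz one of risk at most
$$\big((1+\varepsilon')\sqrt R+3\sigma\big)^2\le(1+\varepsilon')^3R+9(1+1/\varepsilon')\sigma^2.$$
Theorem 1 with parameter $\varepsilon'$ concludes, because $(1+\varepsilon')^4\le1+\varepsilon$. ∎

The value $\Lambda=\sqrt{2\ln N}$ covers all thresholds up to the universal one.

## 4 Lower bounds

### 4.1 The Lipschitz constant and the number of denoisers

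The product $L\ln M$ in Eq. (6) is necessary, even if a large leading constant is allowed.

**Theorem 3** *For every $A\ge1$, there is $c_A>0$ with the following property. If $L\ge1$, $M\ge2$ and $N\ge e^L\log_2M$, there are $L$-Lipschitz denoisers $F_1,\dots,F_M$ on $\mathbb R^N$ such that every estimator satisfies*
$$\sup_f\Big\{R(\widehat f,f)-A\min_kR(F_k,f)\Big\}\ge c_A\,L\sigma^2\ln M.$$

Proof: [See appendix]. ∎

For each fixed $A>1$, theorems 1 and 3 show that the best remainder valid in all dimensions has exact order $L\sigma^2\ln M$. The choice $M=2$ and $L=\ln N$ shows that no dimension-free inequality holds for arbitrary denoisers.

### 4.2 The leading constant

For 1-Lipschitz affine denoisers, one can have both leading constant one and a remainder of order $\sigma^2\ln M$ [3]. For non-linear denoisers, this fails by a power of $N$.

**Theorem 4** *For every sufficiently large $N$, there are two 1-Lipschitz denoisers $F_0,F_1$ on $\mathbb R^N$ such that every estimator satisfies*
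$$\sup_f\Big\{R(\widehat f,f)-\min_{k=0,1}R(F_k,f)\Big\}\ge\frac{\sigma^2N^{1/64}}{72}.$$

Proof: [See appendix]. ∎

Hence $\varepsilon$ cannot be set to zero in Eq. (6), even at the price of a power of $\ln N$. We have not tried to optimize the exponent $1/64$.

## 5 Conclusions and extensions

In white Gaussian noise of known variance, any $M$ denoisers with Lipschitz constant $L\ge1$ can be combined with a factor $1+\varepsilon$ and a remainder of order $L\sigma^2\ln M$. For fixed $\varepsilon$, no smaller order is valid in all dimensions. The best subband-dependent soft or hard thresholds, in the ranges stated above, can therefore be matched in any tight frame without a sparsity assumption. The estimator is a weighted average of corrected outputs, and need not equal any one of the original denoisers.

Several questions remain. Theorem 2 bounds the excess risk by the square root of the best risk, up to logarithms. Theorem 4 shows that some power is needed, but does not identify the right one. The computing time is proportional to the number of denoisers, so the constructions of section 3.2 use a polynomial number of them only when $J$ is bounded. The splitting uses the exact value of $\sigma$, and the case of an unknown noise level is not treated. Finally, the results are theoretical, and the practical performance of the method has not been measured.

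## Proof of lemma 1:

Put $D_k=\|v-x_k\|^2$. The series defining $\bar x$ and their derivatives converge locally uniformly in $v$. The Jacobian matrix of $\bar x$ is the positive semi-definite matrix
$$\frac1{2s^2}\sum_lw_l(x_l-\bar x)(x_l-\bar x)^{\mathsf T}.$$
It follows that
$$\|v-\bar x\|^2+2s^2\operatorname{div}\bar x=\sum_lw_lD_l.$$
Since $\sum_lw_l\ln(w_l/\pi_l)\ge0$, we have
$$\sum_lw_lD_l\le-4s^2\ln\sum_l\pi_le^{-D_l/4s^2}\le D_k+4s^2\ln(1/\pi_k).$$
In particular, $\bar x$ is square integrable and its Jacobian is integrable. Stein's identity then gives $\mathbb E\|\bar x-f\|^2=\mathbb E\sum_lw_lD_l-Ns^2$. The result follows from $\mathbb ED_k=\|x_k-f\|^2+Ns^2$.

## Proof of theorem 2:

By scaling, we assume $\sigma=1$ here and in the remaining proofs. Index the family by $k\ge1$ and add the identity $F_0$, whose risk is $N$. Put $\pi_0'=1/2$ and $\pi_k'=\pi_k/2$ for $k\ge1$. Write $R_k=R(F_k,f)$.

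**[Step 1]: Construction.**

Let $B^\circ$ be an $N$-dimensional Brownian bridge on $[0,1]$, independent of $y$, and set $Y(t)=ty+B^\circ(t)$. Then $Y(t)-tf$ is a standard Brownian motion. For $j\ge1$, put
$$\alpha_j=1-\frac{2^{-j}}L,\qquad t_j=\alpha_j^2,\qquad u_j=\frac{Y(t_j)}{\alpha_j},\qquad v_j=\frac{Y(t_{j+1})-Y(t_j)}{t_{j+1}-t_j}.$$
We have $u_j\sim\mathcal N(\alpha_jf,I_N)$. The vector $v_j$ is independent of $(Y(t))_{t\le t_j}$ and has distribution $\mathcal N(f,s_j^2I_N)$. Since $\alpha_j\ge1/2$,
$$s_j^2=(t_{j+1}-t_j)^{-1}\le2^{j+1}L.$$

Let $x_{k,j}$ solve $x=F_k(u_j+(1-\alpha_j)x)$. Define $g_j$ recursively by applying lemma 1, with observation $v_j$, to the following vectors:

- the $x_{k,j}$, with weights $4^{1-j}\pi_k'$;
- when $j\ge2$, the vector $g_{j-1}$, with weight $1-4^{1-j}$.

All these vectors depend only on $(Y(t))_{t\le t_j}$. The estimator is $\widehat f=g_S$, where $S$ is the smallest positive integer with $4^S\ge N$.

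**[Step 2]: A bound for each stage.**

Put $E_j=\mathbb E\|g_j-f\|^2$. Lemmas 1 and 2 give
$$E_j\le(1-2^{-j})^{-2}R_k+2^{j+3}L\ln(4^{j-1}/\pi_k').$$
For $j\ge2$, we may instead compare with $g_{j-1}$. Since $-\ln(1-x)\le4x/3$ on $[0,1/4]$, this gives
$$E_j\le E_{j-1}+\tfrac{128}3\,2^{-j}L.$$
These increments sum to less than $22L$. Moreover, $(1-x)^{-2}\le1+6x$ on $[0,1/2]$. Therefore, for every $j\le S$ and $k\ge0$,
$$E_S\le R_k+6\cdot2^{-j}R_k+2^{j+3}L\ln(4^{j-1}/\pi_k')+22L. \tag{8}$$

**[Step 3]: Choice of the stage.**

Suppose that $R_k\le N$ and put $H=L\ln(2(1+R_k)/\pi_k')$, so that $H\ge L\ge1$. Let $j$ be the smallest positive integer with $4^jH\ge R_k$. Then $j\le S$ and
$$2^{-j}R_k\le\sqrt{R_kH},\qquad 4^{j-1}\le1+R_k,\qquad 2^j\le2+2\sqrt{R_k/H}.$$
Eq. (8) yields
$$E_S\le R_k+22\sqrt{R_kH}+38H\le\big(\sqrt{R_k}+11\sqrt H\big)^2.$$
For $k\ge1$, this is Eq. (7). For $k=0$, it reads $\sqrt{E_S}\le\sqrt N+11\sqrt{L\ln(4(1+N))}$, which implies Eq. (7) for every $k$ with $R_k>N$.

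## Proof of proposition 1:

**[Step 1]: Smoothing the thresholding functions.**

Put
$$r=\lceil C_0\ln N\rceil,\qquad b=\sqrt r,\qquad \delta=c_0\varepsilon^2r^{-3/2},$$
where $C_0$ is a large absolute constant and $c_0\le1$ a small one. We may assume $b\ge2$, and we have $\delta\le b^{-2}$.

Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[-1,1]$. They satisfy $|p_l(0)|\le1$ and $|p_l|\le\sqrt{l+1/2}$ on this interval. Define the even kernel
$$K(x)=\delta^{-1}\sum_{l=0}^rp_l(0)\,p_l(x/\delta)\,\mathbf 1\{|x|\le\delta\}.$$
It has integral one and its moments of orders $1,\dots,r$ vanish. Moreover,
$$\|K\|_1^2\le2\delta\|K\|_2^2\le2(r+1),\qquad \|K\|_\infty\le(r+1)^{3/2}/\delta.$$

Define $\widetilde F$ by Eq. (2) with $\eta_i*K$ in place of $\eta_i$, and put $\zeta_i=\eta_i-\eta_i*K$. Let $\omega_i(x)$ be the mass of $[x-\delta,x+\delta]$ under the Stieltjes measure $d\eta_i$. Then
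$$\omega_i\le2\delta+2\Lambda\le4\Lambda,\qquad |\zeta_i|\le\|K\|_1\,\omega_i,\qquad |(\eta_i*K)'|\le\|K\|_\infty\,\omega_i. \tag{9}$$
The last inequality and Eq. (1) give the stated Lipschitz constant.

**[Step 2]: Reduction to pairs of coefficients.**

Write $y_i=\langle y,e_i\rangle$ and $\rho_{ij}=\langle e_i,e_j\rangle$. We have
$$\mathbb E\|F(y)-\widetilde F(y)\|^2=\sum_{i,j}\mu_i\mu_j\rho_{ij}\,\mathbb E[\zeta_i(y_i)\zeta_j(y_j)].$$
Since the variance of $F(y)$ is at most its risk,
$$\sum_{i,j}\mu_i\mu_j\rho_{ij}\operatorname{Cov}(\eta_i(y_i),\eta_j(y_j))\le R(F,f).$$
As $\sum_i\mu_i=N$, it suffices to prove that, for every pair,
$$\big|\rho_{ij}\,\mathbb E[\zeta_i(y_i)\zeta_j(y_j)]\big|\le\varepsilon^2\rho_{ij}\operatorname{Cov}(\eta_i(y_i),\eta_j(y_j))+N^{-2}. \tag{10}$$

Fix a pair. Replacing $(e_j,\eta_j)$ by $(-e_j,-\eta_j(-\,\cdot))$ changes neither side, so we may assume $\rho=\rho_{ij}\ge0$. Replacing each $\eta$ by $\eta(\theta+\cdot)-\theta$, where $\theta$ is the mean of its coefficient, preserves the hypotheses. We may thus assume that $(y_i,y_j)=(X,X')$ are standard normal with correlation $\rho$.

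Hoeffding's covariance formula and Plackett's identity [20] give
$$\operatorname{Cov}(\eta_i(X),\eta_j(X'))=\iint\Gamma(s,t)\,d\eta_i(s)\,d\eta_j(t), \tag{11}$$
where
$$\Gamma(s,t)=\int_0^\rho\frac{\phi(s)}{\sqrt{1-u^2}}\,\phi\Big(\frac{t-us}{\sqrt{1-u^2}}\Big)du\ \ge0.$$
In particular, the covariance is non-negative.

**[Step 3]: Pairs with $1-\rho^2\ge\delta^2$.**

Let $g$ be the convolution of $x\mapsto\eta_j(x)-x$ with the centred Gaussian density of variance $1-\rho^2$. Since convolution with $K$ preserves affine functions,
$$\mathbb E[\zeta_j(X')\mid X]=(g-g*K)(\rho X).$$
The bound $\|\phi^{(l)}\|_1\le\sqrt{l!}$ gives $\|g^{(r+1)}\|_\infty\le\Lambda\sqrt{(r+1)!}\,\delta^{-r-1}$. By Taylor's formula and the vanishing moments of $K$,
$$\|g-g*K\|_\infty\le\|K\|_1\Lambda/\sqrt{(r+1)!}.$$
With Eq. (9), we obtain
$$\big|\mathbb E[\zeta_i(X)\zeta_j(X')]\big|\le8(r+1)\Lambda^2/\sqrt{(r+1)!}.$$
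This is at most $N^{-2}$ when $C_0$ is large enough, which proves Eq. (10) for these pairs.

**[Step 4]: Pairs with $1-\rho^2<\delta^2$.**

The variance of $X-X'$ is at most $2\delta^2$. The event $\mathcal E=\{|X|\le b,\ |X-X'|\le\delta b\}$ therefore fails with probability at most $4e^{-r/4}$. By Eq. (9), its complement contributes at most $128(r+1)\Lambda^2e^{-r/4}$ to $\mathbb E|\zeta_i(X)\zeta_j(X')|$. This is at most $N^{-2}$ for large $C_0$.

On $\mathcal E$, the conditions $|X-s|\le\delta$ and $|X'-t|\le\delta$ force $(s,t)$ to lie in
$$\mathcal D=\{|s|\le2b,\ |s-t|\le2/b\}.$$
For $|s|\le2b$, we have $\mathrm P[|X-s|\le\delta]\le2e\delta\phi(s)$. Hence
$$\mathbb E\big[\omega_i(X)\omega_j(X')\mathbf 1_{\mathcal E}\big]\le2e\delta\iint_{\mathcal D}\phi(s)\,d\eta_i(s)\,d\eta_j(t). \tag{12}$$

The interval $[1-2b^{-2},1-b^{-2}]$ is contained in $[0,\rho]$. For $u$ in this interval and $(s,t)\in\mathcal D$, we have $b^{-2}\le1-u^2\le4b^{-2}$ and $|t-us|\le6/b$. Thus
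$$\Gamma(s,t)\ge\frac{\phi(6)\phi(s)}{2b}\quad\text{on }\mathcal D.$$
Combining this with Eqs. (9), (11) and (12) gives
$$\mathbb E\big[|\zeta_i(X)\zeta_j(X')|\mathbf 1_{\mathcal E}\big]\le Cr^{3/2}\delta\operatorname{Cov}(\eta_i(X),\eta_j(X')).$$
For $c_0$ small enough, $Cr^{3/2}\delta\le\varepsilon^2$. This proves Eq. (10) and the proposition.

## Proof of theorem 3:

The construction rests on the classical observation that a parity check can repair the least reliable symbol of a word [21]. Put
$$a=\sqrt L,\qquad \kappa_0=(144A)^{-2},\qquad m=\lfloor\log_2M\rfloor\ge\tfrac12\ln M.$$
In steps 1 to 3, we assume that $\phi(a)/a\le\kappa_0/2$. Set $n=\lfloor\kappa_0a/\phi(a)\rfloor$ and $\kappa=n\phi(a)/a$. Then $2\le n\le e^L$ and $\kappa_0/2\le\kappa\le\kappa_0$.

**[Step 1]: Two denoisers on $\mathbb R^n$.**

Divide $\{-a,a\}^n$ into two classes according to the parity of the number of negative coordinates. For each class $\mathcal C$, let $F_{\mathcal C}(y)$ be the Euclidean projection of $Ly$ onto the convex hull of $\mathcal C$. This map is $L$-Lipschitz.

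Fix $f\in\mathcal C$, and put $x=F_{\mathcal C}(y)$ and $g_i=f_iy_i-1$. The $g_i$ are independent with distribution $\mathcal N(L-1,L)$. Their density at $t$ is
$$\frac{\phi(a)}a\,e^{t+1}e^{-(t+1)^2/2L}\le\frac{e\kappa}n\,e^t. \tag{13}$$
Any $x'\in[-a,a]^n$ can be written $x'_i=(1-b_i)f_i$ with $0\le b_i\le2$, and then
$$\langle Ly-f,x'-f\rangle=-L\sum_ib_ig_i. \tag{14}$$
The variational inequality for the projection thus gives
$$\|x-f\|^2\le\langle Ly-f,x-f\rangle\le2L\sum_i\max(-g_i,0). \tag{15}$$

**[Step 2]: The risk when the parity is right.**

Suppose that $g_i+g_j\ge0$ for all $i\ne j$. Every $x'\in\mathcal C$ differs from $f$ in an even number of coordinates, so the quantity in Eq. (14) is non-positive. The same holds on the convex hull of $\mathcal C$, and Eq. (15) gives $x=f$.

Consequently, if $x\ne f$ and $g_i=-t<0$, then $g_j<t$ for some $j\ne i$. By Eq. (13), the latter event has probability at most
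$$\min(1,e\kappa e^t)\le(e\kappa e^t)^{1/2}.$$
Conditioning on $g_i$ in Eq. (15), we obtain
$$R(F_{\mathcal C},f)\le2L\int_0^\infty t\,e\kappa e^{-t}(e\kappa e^t)^{1/2}dt=8L(e\kappa)^{3/2}\le\frac{\kappa L}{4A}.$$

**[Step 3]: The risk of an arbitrary estimator.**

Use $m$ blocks of $n$ coordinates, and set the other coordinates to zero in both the signals and the outputs. Choosing a parity for each block gives $2^m\le M$ denoisers, all $L$-Lipschitz. Repeat one of them if necessary to have $M$ denoisers. For every $f\in\{-a,a\}^{mn}$, one of them has risk at most $m\kappa L/(4A)$.

Let $f$ be uniform on $\{-a,a\}^{mn}$. No estimator finds the sign of $f_i$ with error probability less than
$$\mathrm P[z_1>a]\ge\frac{a\phi(a)}{1+a^2}\ge\frac{\phi(a)}{2a}.$$
A sign error costs at least $a^2=L$, so the average risk is at least $m\kappa L/2$. The average of $R(\widehat f,f)-A\min_kR(F_k,f)$ is therefore at least $m\kappa L/4\ge\kappa_0L\ln M/16$.

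**[Step 4]: The case $\phi(a)/a>\kappa_0/2$.**

Here $L<2\ln(2/\kappa_0)$. Take the $2^m$ constant denoisers with values in $\{-1,1\}^m$, and let $f$ be uniform on this set. The best denoiser has zero risk, while every estimator has average risk at least $m\,\mathrm P[z_1>1]$. This is at least $c_AL\ln M$ for a suitable $c_A>0$.

## Proof of theorem 4:

We compare the zero estimator with a spectral denoiser, for rank-one matrices just below their detection limit. The last step combines a constrained risk argument in the manner of [7] with the usual second moment computation for spiked matrices [19].

Let $n$ be the largest integer with $n(n+1)/2\le N$. For large $N$, we have $n\ge\sqrt N$. Identify $\mathbb R^{n(n+1)/2}$ with the symmetric $n\times n$ matrices under the Frobenius norm, and set the other coordinates of the signals and outputs to zero. The matrix $W_0=\sqrt{2/n}\,z$ has the orthogonally invariant Gaussian distribution with off-diagonal variance $1/n$.

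Let $\nu$ be the semicircle distribution on $[-2,2]$. For $0\le\beta<1$, put $p_\beta(t)=(1-\beta t+\beta^2)^{-1}$ on $[-2,2]$, and extend $p_\beta$ continuously by constants. We use the standard fact that an $\ell$-Lipschitz function $g:\mathbb R\to\mathbb R$ satisfies
$$\|g(U)-g(U')\|\le\ell\,\|U-U'\| \tag{16}$$
for symmetric matrices, in Frobenius norm.

**[Step 1]: For every unit vector $x$, every $0\le\beta<1$ and every $\ell$-Lipschitz $g$,**
$$\Big|\mathbb E\,x^{\mathsf T}g(W_0+\beta xx^{\mathsf T})\,x-\int g\,p_\beta\,d\nu\Big|\le C\ell\,n^{-1/3}. \tag{17}$$

We may take $x$ to be the first coordinate vector. By Trotter's reduction [22], an orthogonal map fixing $x$ turns $W_0+\beta xx^{\mathsf T}$ into a symmetric tridiagonal matrix $T$ with entries
$$T_{ii}\sim\mathcal N(\beta\mathbf 1\{i=1\},2/n),\qquad T_{i,i+1}\sim\chi_{n-i}/\sqrt n.$$
Let $T^\infty$ be the semi-infinite tridiagonal matrix with diagonal $(\beta,0,0,\dots)$ and off-diagonal entries equal to one. The first diagonal entry of its resolvent is $(\zeta-\beta-G_\nu(\zeta))^{-1}$, where $G_\nu(\zeta)=\int(\zeta-t)^{-1}d\nu(t)$. By Stieltjes inversion, its spectral measure at the first coordinate is $p_\beta\,d\nu$.

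Put $m=\lfloor n^{1/3}\rfloor$, and let a subscript $m$ denote the upper left $m\times m$ block. For a polynomial $P$ of degree at most $m$, we have $P(T)_{11}=P(T_m)_{11}$. By Jackson's theorem, $g$ is within $C\ell\rho/m$ of such a polynomial on any interval $[-\rho,\rho]$. Therefore,
$$|g(T)_{11}-g(T_m)_{11}|\le C\ell\,\|T\|_{\rm op}/m,$$
and likewise for $T^\infty$. We have $\mathbb E\|T\|_{\rm op}\le C$ and $\|T^\infty\|_{\rm op}\le3$.

Finally, for $i<m$,
$$\mathbb E(T_{i,i+1}-1)^2\le\mathbb E(\chi^2_{n-i}/n-1)^2\le3/n.$$
Hence $\mathbb E\|T_m-T^\infty_m\|^2\le8m/n$, and Eq. (16) completes the proof of Eq. (17).

**[Step 2]: The denoisers.**

Put $h=n^{1/16}$ and choose $\beta\in(0,1)$ such that $(1-\beta^2)^{-1}=h$. Consider the signals $f_x=\beta\sqrt{n/2}\,xx^{\mathsf T}$ with $\|x\|=1$, and the denoisers
$$F_0(y)=0,\qquad F_1(y)=\frac\beta{\sqrt{2n}}\,p_\beta\big(\sqrt{2/n}\,y\big).$$
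Since $1-\beta\ge1/(2h)$, the functions $p_\beta$ and $p_\beta^2$ have Lipschitz constants at most $16h^4$ and $128h^6$. By Eq. (16), the Lipschitz constant of $F_1$ is at most $16h^4/n$, which is less than one for large $n$.

On $[-2,2]$, we have $p_\beta(t)=\sum_j\beta^jU_j(t/2)$, where the Chebyshev polynomials $U_j(\cdot/2)$ are orthonormal for $\nu$. Thus $\int p_\beta^2\,d\nu=h$.

When the signal is $f_x$, we have $\sqrt{2/n}\,y=W_0+\beta xx^{\mathsf T}$. Eq. (17) gives
$$\mathbb E\langle F_1(y),f_x\rangle=\tfrac12\beta^2\big(h+O(h^4n^{-1/3})\big).$$
By Eq. (16), removing $\beta xx^{\mathsf T}$ changes $n^{-1}\operatorname{tr}p_\beta^2(W_0+\beta xx^{\mathsf T})$ by $O(h^6n^{-1/2})$. By orthogonal invariance,
$$\mathbb E\,n^{-1}\operatorname{tr}p_\beta^2(W_0)=\mathbb E\,x^{\mathsf T}p_\beta^2(W_0)x.$$
Eq. (17) with no spike, applied to $g=p_\beta^2$, then gives
$$\mathbb E\|F_1(y)\|^2=\tfrac12\beta^2\big(h+O(h^6n^{-1/3})\big).$$
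Both error terms are $o(h)$. For large $n$ and every $x$, it follows that
$$R(F_1,f_x)\le\|f_x\|^2-h/3. \tag{18}$$

**[Step 3]: End of the proof.**

Suppose that $R(\widehat f,f)\le\min_kR(F_k,f)+\Delta$ for every $f$, with $\Delta$ finite. We may assume that $\widehat f$ is not randomized. Taking $f=0$ gives $\mathbb E\|\widehat f(z)\|^2\le\Delta$.

Let $x$ and $x'$ be independent and uniform on the unit sphere. A change of measure and the Cauchy–Schwarz inequality give
$$\mathbb E\big\langle\widehat f(f_x+z),f_x\big\rangle=\mathbb E_z\Big\langle\widehat f(z),\ \mathbb E_x\big[f_x\,e^{\langle z,f_x\rangle-\|f_x\|^2/2}\big]\Big\rangle\le\sqrt{\Delta V},$$
where
$$V=\mathbb E\big[\langle f_x,f_{x'}\rangle\,e^{\langle f_x,f_{x'}\rangle}\big].$$
Here $\langle f_x,f_{x'}\rangle=\beta^2n\langle x,x'\rangle^2/2$. The even moments of $\sqrt n\,\langle x,x'\rangle$ do not exceed those of a standard normal variable $Z$. Hence
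$$V\le\tfrac12\beta^2\,\mathbb E\big[Z^2e^{\beta^2Z^2/2}\big]\le\tfrac12h^{3/2}.$$

The average over $x$ of $R(\widehat f,f_x)$ is at least $\|f_x\|^2-2\sqrt{\Delta V}$. Comparison with Eq. (18) yields
$$h/3\le\Delta+2\sqrt{\Delta V}.$$
Either $\Delta\ge h/6$ or $\Delta\ge h^2/(144V)$. In both cases, $\Delta\ge\sqrt h/72\ge N^{1/64}/72$.

## References

[1] A. M. Atto, D. Pastor, and G. Mercier. Detection threshold for non-parametric estimation. *Signal, Image and Video Processing*, 2(3):207–223, 2008.

[2] Y. Baraud, C. Giraud, and S. Huet. Estimator selection in the Gaussian setting. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50(3):1092–1119, 2014.

[3] P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Annals of Statistics*, 46(1):30–59, 2018.

[4] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49(4):1864–1903, 2021.

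[5] T. Blu and F. Luisier. The SURE-LET approach to image denoising. *IEEE Transactions on Image Processing*, 16(11):2778–2786, 2007.

[6] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[7] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24(6):2524–2535, 1996.

[8] R. R. Coifman and D. L. Donoho. Translation-invariant de-noising. In *Wavelets and Statistics*, Lecture Notes in Statistics 103, pages 125–150. Springer, 1995.

[9] A. S. Dalalyan and J. Salmon. Sharp oracle inequalities for aggregation of affine estimators. *Annals of Statistics*, 40(4):2327–2355, 2012.

[10] A. S. Dalalyan and A. B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 72:39–61, 2008.

[11] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81(3):425–455, 1994.

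[12] D. L. Donoho and I. M. Johnstone. Adapting to unknown smoothness via wavelet shrinkage. *Journal of the American Statistical Association*, 90(432):1200–1224, 1995.

[13] W. Jiang and C.-H. Zhang. Adaptive threshold estimation by FDR. arXiv:1312.7840, 2013.

[14] R. Kulkarni, A. Pinheiro, B. Vidakovic, and A. M. Atto. Smooth SCAD: A raised cosine SCAD type thresholding rule for wavelet denoising. arXiv:2601.11461, 2026.

[15] G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52(8):3396–3410, 2006.

[16] A. Nemirovski. Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*, Lecture Notes in Mathematics 1738. Springer, 2000.

[17] N. L. Oliveira, J. Lei, and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electronic Journal of Statistics*, 18(2), 2024.

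[18] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16:965–1029, 2016.

[19] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 46(5):2416–2451, 2018.

[20] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

[21] R. A. Silverman and M. Balser. Coding for constant-data-rate systems. *Transactions of the IRE Professional Group on Information Theory*, 4:50–63, 1954.

[22] H. F. Trotter. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő. *Advances in Mathematics*, 54:67–82, 1984.
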